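# Hypothesis Pruning Guarantees for Data Association Aware POMDPs from a Single Stopping Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner that does not know the source of its observations must track exponentially many data association hypotheses, and in practice it discards most of them. Barenboim, Lev-Yehudi and Indelman bounded the resulting error in expected reward by the maximal reward times a sum of expected pruned weights. We give a short, self-contained proof of this bound. The sum is exactly the probability that the true hypothesis has been discarded, and the error is exactly the expected reward collected on that event. The proof uses one identity and one inequality, and the same reasoning gives the bound for sample-based estimators. We also correct a summation limit in the printed statement and determine how the constant depends on normalization.

## I. INTRODUCTION

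A robot that sees one of several identical doors cannot tell which door on its map produced the image. Each answer leads to a different estimate of its position, and each later image multiplies the possibilities. To plan in reasonable time, the robot keeps a few of these hypotheses and prunes the rest. It then needs to know how much the pruning has distorted its predicted rewards.

Barenboim, Lev-Yehudi and Indelman [1] answered this question for partially observable Markov decision processes (POMDPs) with state-dependent rewards. Their main result, [1, Theorem 1], uses only the weights that hypotheses have at the moment they are pruned. The descendants of a pruned hypothesis never need to be computed.

Our proof does not compare the full belief with the pruned one. Instead, we follow a single run of the real system. In that run one association sequence is true, and we record the first time the planner discards it. The terms of the bound turn out to be the probabilities of the possible values of this time.

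Our contributions are the following: (a) we prove the bound for every policy and pruning rule, in discrete or continuous spaces, with no auxiliary lemma and no recursion on errors; (b) we identify both the error and the bound exactly; (c) we deduce the guarantees for value functions, adaptive pruning and estimators; (d) we extend the bound to renormalized versions of the pruned expectation.

One correction is needed. The sum in [1, Theorem 1] is printed with upper limit $t-1$, while Corollary 1.1 and Theorem 2 of the same paper run it up to the time of the reward. The printed limit is valid if the reward at time $t$ is evaluated before the pruning at time $t$. Otherwise it can fail, and the limit must be $t$. Our theorem covers both cases.

## II. RELATED WORK

The error caused by discarding mixture components has been studied in inference. Vo, Vo and Phung [3], for instance, express the $L_1$ error of one truncation through the discarded weights. In planning, McAllester and Singh [4] bound the value lost to a general belief simplification. Their $L_1$ analysis assumes a uniform error per step, and it controls the drift between exact and simplified beliefs through several lemmas and an induction.

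Apart from [1], the closest work is that of Barenboim and Indelman [5]. They restrict a discrete POMDP to subsets of states and observations, without normalizing, and bound the loss by the probability of the omitted trajectories. Our final inequality rests on the same principle. In the present setting, however, spaces may be continuous, hypotheses are selected after the observation is seen, and the bound is stated through the weights of a repeatedly renormalized filter. The proofs for [1] itself are in a separate report [2]. We were unable to consult that report, so we make no line-by-line comparison with it.

The tools we use are classical. Measuring truncation error by an exit probability underlies the finite state projection of Markov chains [6], [7] and the explore-or-exploit argument of Kearns and Singh [8]. A killed POMDP also appears in recent work of Dobson, Jog and Shiu [9]. Cancelling the normalizers of a filter is familiar from the scaled forward recursion for hidden Markov models [10]. What we add is the observation that the expected pruned weights of [1] are exactly the distribution of an exit time.

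## III. PRELIMINARIES

We use the model of [1]. At time $t$ there is a state $x_t$, a discrete association $\beta_t$, an action $a_t$ and, for $t\ge1$, an observation $z_t$. A *hypothesis* is a sequence $\beta_{0:t}$. The history is $H_t=\{z_{1:t},a_{0:t-1}\}$, and $H_t^-$ is the history without $z_t$. All functions are assumed measurable, and integrals over discrete spaces are sums.

Fix a policy $a_t=\pi_t(H_t)$. This includes policies that act on the full belief or on the pruned belief, since both are functions of the history. The same map from histories to actions is used in the full and the pruned problem.

### A. Trajectories and Beliefs

Let $b_0(x_0,\beta_0)$ be the prior, and abbreviate one step of the model by

$$
g_\tau\triangleq\mathbb P(z_\tau\mid x_\tau,\beta_\tau)\,\mathbb P(\beta_\tau\mid x_\tau)\,\mathbb P(x_\tau\mid x_{\tau-1},a_{\tau-1}).
$$

A trajectory $(x_{0:t},\beta_{0:t},z_{1:t})$ has density $b_0g_1\cdots g_t$. The symbols $\mathbb P$ and $\mathbb E$ refer to this law. The full belief $b_t$ is the conditional density of $(x_t,\beta_{0:t})$ given $H_t$. Summing it over hypotheses gives the mixture belief of [1].

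### B. Rewards

Write $r_t\triangleq r_x(x_t,a_t)$ for the state-dependent reward, with $|r_t|\le\mathcal R_{\max}$. For a function $f$ of $(x_t,\beta_{0:t})$, which may also depend on $H_t$, let

$$
\langle f\rangle\triangleq\sum_{\beta_{0:t}}\int f\,dx_t .
$$

The reward of a belief $b$ at time $t$ is $r(b,a_t)=\langle b\,r_t\rangle$. In particular $r(b_t,a_t)=\mathbb E[r_t\mid H_t]$, so

$$
\mathbb E[r(b_t,a_t)]=\mathbb E[r_t]. \tag{1}
$$

## IV. PLANNING WITH PRUNED HYPOTHESES

A pruning rule selects a set $\overline D_\tau$ of surviving hypotheses as an arbitrary function of $H_\tau$. Keeping the $K$ heaviest hypotheses, thresholding, and the adaptive rule of [1] are all of this form. Let $k_\tau$ be the indicator that $\beta_{0:\tau}\in\overline D_\tau$.

The planner alternates two operations. It first expands its current belief,

$$
u_0=b_0,\qquad u_\tau=\int g_\tau\,\overline b_{\tau-1}\,dx_{\tau-1}\quad(\tau\ge1). \tag{2}
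$$

It then prunes and normalizes,

$$
p_\tau=\langle k_\tau u_\tau\rangle,\qquad q_\tau=\langle(1-k_\tau)u_\tau\rangle,\qquad \overline b_\tau=\frac{k_\tau u_\tau}{p_\tau}. \tag{3}
$$

Thus $p_\tau$ is the kept mass and $q_\tau$ is the discarded mass. This is the recursion [1, Eq. (9)], where $p_\tau$ is written $\overline{\mathbb P}(z_\tau\mid H_\tau^-)$ for $\tau\ge1$. The pruned weights are

$$
\delta_0^\beta=q_0,\qquad \delta_\tau^\beta=q_\tau/p_\tau\quad(\tau\ge1). \tag{4}
$$

As in [1], they involve only children of surviving hypotheses, and for $\tau\ge1$ they share the normalizer of $\overline b_\tau$.

For (3) to define a belief, the rule must keep positive mass whenever $\langle u_\tau\rangle>0$, and we assume that it does. If $\langle u_\tau\rangle=0$, we set $\overline b_\tau=0$ and $\delta^\beta_\tau=0$.

The pruned expectation weighs an observation sequence by its kept masses,

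$$
\overline{\mathbb E}_{z_{1:\tau}}[f]\triangleq\int w_\tau f\,dz_{1:\tau},\qquad w_\tau\triangleq p_0p_1\cdots p_\tau,\qquad w_{-1}\triangleq1. \tag{5}
$$

We drop the subscript when it is clear. The main text of [1] does not write this operator out. Definition (5) uses its observation weights $\overline{\mathbb P}(z_\tau\mid H_\tau^-)$ and lets surviving root hypotheses keep their prior weights, as its pruned estimator does [1, Eq. (20)]. Section V-B treats the alternatives, including omitting the factor $p_0$.

## V. MATHEMATICAL ANALYSIS

Draw a trajectory from the full model and run the planner on its observations. Define

$$
\sigma\triangleq\min\{\tau\ge0:\ \beta_{0:\tau}\notin\overline D_\tau\},
$$

with $\sigma=\infty$ if there is no such $\tau$. This is the time at which the true hypothesis is pruned.

**Theorem 1.** *For every policy, every pruning rule and every $t\ge0$,*

$$
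\Bigl|\mathbb E[r(b_t,a_t)]-\overline{\mathbb E}[r(\overline b_t,a_t)]\Bigr|\le\mathcal R_{\max}\,\epsilon_t,
\qquad
\epsilon_t\triangleq\delta_0^\beta+\sum_{\tau=1}^{t}\overline{\mathbb E}_{z_{1:\tau}}\bigl[\delta_\tau^\beta\bigr]. \tag{6}
$$

*Moreover, $\epsilon_t=\mathbb P(\sigma\le t)$.*

*Proof.* Substituting $p_j\overline b_j=k_ju_j$ into (2) for $j=\tau-1,\dots,0$ gives

$$
w_{\tau-1}u_\tau=\int (k_0\cdots k_{\tau-1})\,(b_0g_1\cdots g_\tau)\,dx_{0:\tau-1}. \tag{7}
$$

The first factor of the integrand is the indicator of $\{\sigma\ge\tau\}$, and the second is the true trajectory density. Integrate (7) over the remaining variables, once against $1-k_\tau$ and once, at $\tau=t$, against $k_tr_t$. By (3)–(5), this yields

$$
\overline{\mathbb E}[\delta_\tau^\beta]=\int w_{\tau-1}\langle(1-k_\tau)u_\tau\rangle\,dz_{1:\tau}=\mathbb P(\sigma=\tau)\qquad(\tau\ge1), \tag{8}
$$

$$
\overline{\mathbb E}[r(\overline b_t,a_t)]=\int w_{t-1}\langle k_tu_tr_t\rangle\,dz_{1:t}=\mathbb E[r_t\mathbf 1_{\sigma>t}]. \tag{9}
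$$

Since $\delta_0^\beta=\mathbb P(\sigma=0)$, equation (8) gives $\epsilon_t=\mathbb P(\sigma\le t)$. By (1) and (9), the left side of (6) equals

$$
\bigl|\mathbb E[r_t\mathbf 1_{\sigma\le t}]\bigr|\le\mathcal R_{\max}\,\mathbb P(\sigma\le t).\qquad\blacksquare
$$

The only inequality in the proof is the last one, and it is an equality when $r_x\equiv\mathcal R_{\max}$. Hence (6) is sharp for every model, policy and pruning rule.

If the reward at time $t\ge1$ is evaluated before the pruning at time $t$, apply the theorem to the rule that keeps everything at that step. Then $\delta_t^\beta=0$ and the sum ends at $t-1$, as printed in [1].

The bound for value functions follows by summing (6) over $t$. Let $V^\pi=\sum_{t=0}^T\mathbb E[r(b_t,a_t)]$ and $\overline V^\pi=\sum_{t=0}^T\overline{\mathbb E}[r(\overline b_t,a_t)]$.

**Corollary 1.1.** *For every policy $\pi$,*

$$
\bigl|V^\pi-\overline V^\pi\bigr|\le\mathcal R_{\max}\Bigl[(T+1)\,\delta_0^\beta+\sum_{t=1}^T\sum_{\tau=1}^t\overline{\mathbb E}_{z_{1:\tau}}\bigl[\delta_\tau^\beta\bigr]\Bigr].
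$$

If the root reward is evaluated before pruning, the term $t=0$ has no error. The coefficient $T+1$ then becomes $T$, as in [1, Corollary 1.1]. Otherwise the constant reward shows that $T+1$ is necessary.

The remaining results are not needed for Theorem 1, and their proofs are in the Appendix.

### A. Adaptive Pruning under a Budget

The adaptive scheme of [1] caps the pruned weight at every node. In terms of $\sigma$, this caps the chance of losing the true hypothesis at each step, given that it has survived so far.

**Corollary 1.2.** *If $\delta_\tau^\beta\le\Delta\le1$ for all times and histories, then*

$$
\epsilon_t\le1-(1-\Delta)^{t+1}\le(t+1)\Delta .
$$

Summing the linear bound over $t=1,\dots,T$ recovers the loss budget $\mathcal R_{\max}\Delta(T^2+3T)/2$ of [1, Eq. (13)]. The geometric bound never exceeds one. It parallels Lobel and Parr's sharpening of the simulation lemma [11].

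### B. Renormalized Expectations

The weights $w_t$ can have total mass below one, and a planner may restore some or all of the missing mass. The following statement covers every such choice.

**Corollary 1.3.** *For $0\le\tau\le t$, let $\widetilde w_\tau(z_{1:\tau})\ge w_\tau$ satisfy $\int\widetilde w_\tau\,dz_{1:\tau}\le1$. Define $\widetilde{\mathbb E}$ and $\widetilde\epsilon_t$ as in (5) and (6), with $\widetilde w$ in place of $w$. Let $m_t=\int(\widetilde w_t-w_t)\,dz_{1:t}$ be the restored mass. Then $m_t\le\epsilon_t\le\widetilde\epsilon_t$, and*

$$
\Bigl|\mathbb E[r(b_t,a_t)]-\widetilde{\mathbb E}[r(\overline b_t,a_t)]\Bigr|\le\mathcal R_{\max}(\epsilon_t+m_t). \tag{10}
$$

*If the reward does not change sign, the term $m_t$ can be omitted.*

Two choices are natural.

1. *Renormalizing the root.* Here $\widetilde w_\tau=w_\tau/p_0$, which has mass $\mathbb P(\sigma>\tau\mid\sigma>0)\le1$. Then $m_t=\delta_0^\beta\int\widetilde w_t\,dz_{1:t}\le\delta_0^\beta$, so at worst the root term is doubled.
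2. *Drawing each observation from the predictive density of the pruned belief.* Here $\widetilde w_\tau=\prod_{j=0}^\tau(p_j+q_j)$, which is a probability density. At worst the whole bound is doubled.

For rewards of one sign, such as the negative distances used in [1], the bound (6) therefore holds with the same constant under each of these conventions. For rewards of both signs, Example 2 below shows that the extra term cannot be dropped.

### C. Analysis of the Estimators

Fix a finite tree of observations sampled from a proposal $Q$, with actions given by $\pi$. The self-normalized estimator [1, Eq. (19)] assigns to a path $z^c_{1:t}$ and a hypothesis $\beta_{0:t}$ the weight

$$
W_t=\mathbb P(\beta_0)\prod_{\tau=1}^t\mathbb P(\beta_\tau\mid\beta_{0:\tau-1},H_\tau^-)\,\frac{\omega(z_\tau^c)}{\sum_i\omega(z_\tau^i)},
\qquad
\omega(z)=\frac{\mathbb P(z\mid\beta_{0:\tau},H_\tau^-)}{Q(z\mid H_\tau^-)}. \tag{11}
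$$

The index $i$ runs over the sampled children of the current node. The denominators must be positive for the estimator to be defined.

The full estimate $\hat\rho_t$ is the sum of $W_t\hat r_t$ over all pairs of a path and a hypothesis. Here $\hat r_t$ is the sample mean of the reward under the pair's conditional belief, so $|\hat r_t|\le\mathcal R_{\max}$. The pruned estimate $\hat{\overline\rho}_t$ [1, Eq. (20)] restricts this sum to pairs that survive steps $0,\dots,t$. Finally, $\hat\delta^\beta_\tau$ is the sum of $W_\tau$ over pairs that survive all earlier steps and are pruned at step $\tau$. In this notation, [1, Theorem 2] reads as follows.

**Theorem 2.** *For every sampled tree,*

$$
\bigl|\hat\rho_t-\hat{\overline\rho}_t\bigr|\le\mathcal R_{\max}\sum_{\tau=0}^t\hat\delta_\tau^\beta .
$$

## VI. EXAMPLES

Two small models show that our departures from the printed statement are necessary. In both there is a single action and $0<\theta<1/2$.

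**Example 1 (the last pruning step must be counted).** Take one root hypothesis, so that $\delta_0^\beta=0$. Let $x_1=\beta_1$ equal $1$ with probability $\theta$ and $0$ otherwise. Let the observation be constant, let $r_x=\mathcal R_{\max}x$, and prune $\beta_1=1$.

At $t=1$ the full expected reward is $\theta\mathcal R_{\max}$. The pruned belief is concentrated on $x_1=0$, so the pruned expected reward is $0$ under any normalization. A sum ending at $t-1$ would bound this error by $0$. In (6) we have $p_1=1-\theta$ and $\delta_1^\beta=\theta/(1-\theta)$, so $\epsilon_1=\theta$ and equality holds.

**Example 2 (renormalization with signed rewards).** Let $x_0=\beta_0$ equal $1$ with probability $\theta$ and $0$ otherwise. Let $r_x=\mathcal R_{\max}(2x-1)$, prune $\beta_0=1$, and renormalize the root.

At $t=0$ the full reward is $(2\theta-1)\mathcal R_{\max}$ and the pruned reward is $-\mathcal R_{\max}$. The error is $2\theta\mathcal R_{\max}$, while $\epsilon_0=m_0=\theta$. Thus (10) holds with equality.

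## VII. CONCLUSIONS

The pruning guarantee of [1] follows from asking when the true hypothesis is discarded. The expected pruned weights are the distribution of that time, and the pruned expectation counts the reward collected before it. The bounds for value functions, adaptive pruning and estimators all follow from these two facts.

The argument relies on the reward being linear in the belief. Rewards such as entropy do not satisfy (1) and would need a further idea.

## APPENDIX

Taking $r_t\equiv1$ in (9) gives

$$
\int w_t\,dz_{1:t}=\mathbb P(\sigma>t)=1-\epsilon_t. \tag{12}
$$

*Proof of Corollary 1.2.* We have $\mathbb P(\sigma=0)\le\Delta$. For $\tau\ge1$, equations (8) and (12) give

$$
\mathbb P(\sigma=\tau)\le\Delta\,\mathbb P(\sigma>\tau)\le\Delta\,\mathbb P(\sigma\ge\tau).
$$

Hence $\mathbb P(\sigma>\tau)\ge(1-\Delta)\,\mathbb P(\sigma>\tau-1)$ for all $\tau\ge0$, and so $\mathbb P(\sigma>t)\ge(1-\Delta)^{t+1}$. The linear bound is Bernoulli's inequality. $\blacksquare$

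*Proof of Corollary 1.3.* Equation (12) and $\int\widetilde w_t\,dz_{1:t}\le1$ give $m_t\le\epsilon_t$. Since $\widetilde w_\tau\ge w_\tau$ and $\delta_\tau^\beta\ge0$, we also have $\epsilon_t\le\widetilde\epsilon_t$. By (1) and (9), the difference in (10) equals $A-B$, where

$$
A=\mathbb E[r_t\mathbf 1_{\sigma\le t}],\qquad B=\int(\widetilde w_t-w_t)\,r(\overline b_t,a_t)\,dz_{1:t}.
$$

Now $|A|\le\mathcal R_{\max}\epsilon_t$ and $|B|\le\mathcal R_{\max}m_t$, which proves (10). If the reward does not change sign, then $AB\ge0$, so $|A-B|\le\max(|A|,|B|)\le\mathcal R_{\max}\epsilon_t$. $\blacksquare$

*Proof of Theorem 2.* Summing the $\tau$-th factor of (11) first over the child $z_\tau^c$ and then over $\beta_\tau$ gives one. So $W_t$ is a probability distribution $\hat{\mathbb P}$ on pairs, and its marginal at depth $\tau$ is $W_\tau$. Define $\sigma$ on these pairs as before. The definitions then read

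$$
\hat\rho_t=\hat{\mathbb E}[\hat r_t],\qquad \hat{\overline\rho}_t=\hat{\mathbb E}[\hat r_t\mathbf 1_{\sigma>t}],\qquad \hat\delta_\tau^\beta=\hat{\mathbb P}(\sigma=\tau).
$$

Therefore

$$
\bigl|\hat\rho_t-\hat{\overline\rho}_t\bigr|=\bigl|\hat{\mathbb E}[\hat r_t\mathbf 1_{\sigma\le t}]\bigr|\le\mathcal R_{\max}\sum_{\tau=0}^t\hat\delta_\tau^\beta.\qquad\blacksquare
$$
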